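# Causal Transformers Provably Need Depth $\log\log k$ for $k$-Nearest Neighbors in Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** One attention layer can implement the one-nearest-neighbor rule. We determine how depth must grow when one neighbor is replaced by $k$. On prompts with uniform inputs and uniform labels, a causal transformer of polylogarithmic width and depth $o(\log\log k)$ predicts the label of the $k$-th nearest neighbor essentially at chance, and it cannot compute the $k$-nearest-neighbor vote. The bound allows arbitrary weights, feed-forward maps and score functions, and a matching construction attains it. The lower bound extends to the argmax $k$-nearest-neighbor classifier under a test distribution with a margin. Without the causal mask, three layers suffice.

## 1 Introduction

Nearest-neighbor rules are a basic test of the view that transformers run learning algorithms on their prompts. Li et al. (2024) proved that gradient descent turns one softmax attention layer into the one-nearest-neighbor (1-NN) rule. Athreya and Wang (2026) treated several classes with an argmax head.

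Statistically, one neighbor is not enough. The limiting risk of 1-NN can be nearly twice the Bayes risk (Cover and Hart, 1967), whereas $k$-NN is universally consistent when $k\to\infty$ and $k$ is a vanishing fraction of the sample (Stone, 1977). Nearest-neighbor language models also retrieve many neighbors (Khandelwal et al., 2020). A single attention head cannot implement $k$-NN (Wu and Cao, 2026), but this leaves open whether more heads, feed-forward networks or a few more layers can.

We show that for causal transformers no fixed number of layers suffices. At depth $L$, the width needed to find the $k$-th neighbor is $k^{2^{-\Theta(L)}}$, up to polylogarithmic factors. At polylogarithmic width, the required depth is therefore $\Theta(\log\log k)$. The hard distribution is the training distribution of the 1-NN papers, in every dimension $d\ge2$. Since the lower bound holds for all weights, it holds for every training procedure.

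## 2 Related works

### 2.1 Transformers as nearest-neighbor methods

Wu and Cao (2026) show that a one-layer, one-head model fails at $k$-NN on some well-separated input, for odd $k\ge3$. They also show that it learns $k$-NN with $k-1$ chain-of-thought tokens. Yu et al. (2026) prove that a single softmax attention module cannot efficiently retrieve the $k$-th largest value. Our lower bound covers deep multi-head models and chain of thought, and it holds on average.

### 2.2 Lower bounds for deep transformers

Communication arguments for one attention layer appear in Sanford et al. (2023). Chen et al. (2024) gave the first unconditional lower bound for multi-layer causal transformers, a worst-case bound for a sequential function composition task. We take two ideas from them: blocks that shrink toward the end of the prompt, and fixing messages for several contents of a short block at once. Our problem has no planted composition structure. The tokens are i.i.d., the target is invariant under permuting the examples, and the conclusion is chance-level accuracy.

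### 2.3 Selection and searching

The scale $\log\log n$ is familiar from interpolation search (Yao and Yao, 1976) and from selection in random-order streams (Munro and Paterson, 1980; Chakrabarti et al., 2008; Guha and McGregor, 2009). Our causal construction is an interpolation search. The streaming lower bounds do not apply here, because a transformer's cache can hold the entire prompt together with precomputed tables. We instead use round elimination (Miltersen et al., 1998) with a growing string of published bits, a device from data structure lower bounds (Pătraşcu and Thorup, 2006; Pătraşcu and Viola, 2010).

## 3 Setup and assumptions

The context length is $N$, the input dimension is $d\ge2$, and there are $K\ge2$ classes, identified with $\mathbb Z_K$. All maps are measurable.

### 3.1 Problem Setup

An instance consists of examples $(\mathbf x_i,c_i)\in\mathcal S^{d-1}\times\mathbb Z_K$, $i\in[N]$, followed by a query $\mathbf x_{N+1}\in\mathcal S^{d-1}$. Write $(\mathbf x_{(i)},c_{(i)})$ for the example that is $i$-th nearest to the query. With the simplex code $\mathbf u_c=\mathbf e_c-\frac1K\mathbf 1_K$, the *$k$-NN vote* is
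$$\mathbf v_k=\sum_{i=1}^k\mathbf u_{c_{(i)}} .$$
The *$k$-NN classifier* returns $\arg\max_c[\mathbf v_k]_c$.

**Model.** A transformer has $L$ layers, $H$ heads per layer, hidden dimension $m$ and precision $p$. Its *width* is $w=Hmp$. Let $\mathbb F$ be the set of multiples of $2^{-p}$ in $[-2^p,2^p]$. The initial state $\mathbf h_i\in\mathbb F^m$ of position $i$ is any function of $i$ and its token.

Each head has arbitrary maps $f_Q,f_K,f_V:\mathbb F^m\to\mathbb F^m$ and scores $s_{ij}=\langle f_Q(\mathbf h_i),f_K(\mathbf h_j)\rangle$. We also allow *general scores*, where $s_{ij}\in\mathbb F$ is any function of $(\mathbf h_i,\mathbf h_j)$. At position $i$ the head returns
$$\frac{\sum_{j\le i}e_{ij}f_V(\mathbf h_j)}{\sum_{j\le i}e_{ij}},\qquad e_{ij}=\operatorname{round}_{\mathbb F}\exp\Big(s_{ij}-\max_{l\le i}s_{il}\Big).\tag{1}$$
The restriction to $j,l\le i$ is the *causal mask*. The next state is any $\mathbb F^m$-valued function of the current state and the $H$ head outputs. The prediction is any function of the last position's final state, for example an argmax head.

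**Chain of thought.** The model may append $S\ge0$ tokens before predicting, each an arbitrary function of the previous position's final state. Its *sequential depth* is $T=L(S+1)$. Without chain of thought, $T=L$.

### 3.2 Assumptions on data and precision

**Assumption 1 (Uniform prompts).** The points $\mathbf x_1,\dots,\mathbf x_{N+1}$ are uniform on $\mathcal S^{d-1}$, the labels are uniform on $\mathbb Z_K$, and all are independent.

**Assumption 2 (Precision).** $p\ge\log_2(NK)$.

Assumption 1 is the training distribution of Athreya and Wang (2026). Assumption 2 lets a state hold a position and a label, and it is in force throughout.

## 4 Main results

Proofs are in the appendix. We first replace the transformer by a more permissive object.

Divide the context into consecutive blocks. In an *$(R,M)$-scheme*, each block has a *cache*, which is an arbitrary function of that block and all earlier blocks. Every cache except the first has at most $M$ bits per token of its block. A *reader* then receives the query. In each of $R$ rounds, every block sends an $M$-bit reply computed from its cache, the query and all replies of earlier rounds. The reader outputs a function of the query and the replies.

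**Lemma 1 (Reduction to schemes).** There is an absolute constant $C_0$ such that, for any division into blocks, a causal transformer is simulated exactly by a $(2T,M)$-scheme whenever $M\ge C_0Lw$.

**Lemma 2 (Round lower bound).** There is an absolute constant $C_1$ with the following property. Let $R\ge1$ and $\mu\ge\max\{C_1,R,\log_2(NK)\}$ be integers, and suppose $\mu^{25^{R+1}}\le k\le N/2$. For a suitable division into blocks, under Assumption 1, every $(R,\mu^3)$-scheme outputs $c_{(k)}$ with probability at most $1/K+C_1/\mu$. The same holds for $\sum_{i\le k}c_{(i)}\in\mathbb Z_K$.

The proof uses the fact that resampling the last block shifts the ranks of earlier points but leaves their caches unchanged. The first-round replies to a few queries can therefore be reused for many different targets. Publishing these replies, together with the caches of the resampled blocks, removes one round and one block at a cost far below $N$ bits. After $R$ such steps, a short string would predict too many independent labels.

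**Theorem 1 (Depth lower bound).** There is an absolute constant $C$ such that the following holds under Assumption 1. Let $0<\varepsilon<1$ and
$$(w/\varepsilon)^{C^T}\le k\le N/2 .$$
Then every causal transformer of width $w$ and sequential depth $T$, even with general scores, satisfies
$$\mathbb P(\text{output}=c_{(k)})\le\frac1K+\varepsilon,\qquad \mathbb P(\text{output}=\mathbf v_k)\le\frac1K+\varepsilon .$$

The doubly exponential dependence on $T$ is correct.

**Theorem 2 (Matching construction).** Let $T=L(S+1)$, $0<\varepsilon<1$ and $1\le k\le N/2$. There is a causal transformer with $L$ layers, $S$ appended tokens and width
$$k^{2^{-T}}\operatorname{poly}(d,K,\log N,1/\varepsilon)$$
that outputs both $c_{(k)}$ and $\mathbf v_k$ with probability at least $1-\varepsilon$ under Assumption 1. It uses dot-product scores when $d=2$ and general scores when $d\ge3$.

**Corollary 1 (Optimal depth).** Fix $d$ and $K$, and let $2k\le N\le k^{O(1)}$. Under Assumption 1, sequential depth $\Theta(\log\log k)$ is necessary and sufficient to output $c_{(k)}$, or $\mathbf v_k$, with probability $2/3$ at width $\operatorname{polylog}k$. This holds for general scores in every dimension and for dot-product scores on the circle.

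### 4.1 Distribution Shift, the Argmax Head and the Mask

A classifier needs only the largest coordinate of $\mathbf v_k$. For $k=1$, one sufficiently sharp head finds it on every instance with a given margin. The corresponding margin event for $k$ neighbors is
$$A_{k,\delta}=\big\{\|\mathbf x_{(k+1)}-\mathbf x_{N+1}\|_2^2\ge\|\mathbf x_{(k)}-\mathbf x_{N+1}\|_2^2+\delta\big\}.$$

**Theorem 3 (Argmax classification).** There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon<1$ and $(Kw/\varepsilon)^{C^T}\le k\le N/2$. There is a distribution $P^{\mathrm{test}}$, supported on instances in $A_{k,k^{-2}}$ with a unique winning class, such that every causal transformer of width $w$ and sequential depth $T$ satisfies
$$P^{\mathrm{test}}\big(\text{output}=\arg\max_c[\mathbf v_k]_c\big)\le\frac1K+\varepsilon .$$

Both lower bounds disappear when the mask is removed.

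**Theorem 4 (No mask).** For $0<\delta<1$ and $k<N$, there is a three-layer unmasked transformer with dot-product scores and width $\operatorname{poly}(d,K,\log(N/\delta))$ that outputs $\mathbf v_k$ on every instance in $A_{k,\delta}$. For $k\ge2$ it also outputs $c_{(k)}$ on $A_{k,\delta}\cap A_{k-1,\delta}$. Under Assumption 1, these events hold with probability at least $1-\varepsilon$ for some $\delta=\Omega(\varepsilon^2/(N^2d))$.

## 5 Discussion, Limitations, and Future Work

The correspondence between shallow causal attention and nearest neighbors does not extend to growing $k$. Theorem 4 identifies the cause: an example cannot see the examples and the query that follow it. The lower bound even permits unlimited computation on the context, provided that it is causal and its result fits in the cache.

The results are asymptotic, and our constant $C$ is large. They also concern exact neighbors. Theorem 3 uses nearly tied votes, so it does not rule out shallow classifiers whose risk is close to that of $k$-NN. The constructions use unrestricted token-wise maps, and we do not show that training finds them.

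Two questions remain open. The first is whether dot-product scores attain Theorem 2 for $d\ge3$. The second is whether worst-case $k$-NN needs depth greater than $\log\log k$.

## Appendix A Proof of the Depth Lower Bound

The *deficiency* of a random variable $X$ on a finite set $\Omega$ is $D(X)=\log_2|\Omega|-\mathrm H(X)$, where $\mathrm H$ is entropy in bits. Its standard properties are collected in Lemma 6.

### A.1 Reduction to Schemes

*Proof of Lemma 1.* Cache the states of each context position at all layers. They take $O(Lw)$ bits and, by the mask, do not depend on later tokens.

The reader computes the states of the query and of the appended tokens, using two rounds per position and layer. In the first round, each block reports its largest score for each head. Together with the reader's own positions, this determines the maxima in (1). In the second round, each block reports its parts of the numerators and denominators in (1). These sums are exact and take $O(Hm(p+\log N))=O(w)$ bits. The blocks can recompute the reader's states from the query and earlier replies. ∎

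### A.2 List Systems

Fix integers $n$ and $M\ge\max\{4,\log_2(n+1)\}$, and put
$$\Delta_t=M^{8\cdot25^t}\quad(t\ge0),\qquad\gamma_t=\Delta_{t-1}^5\quad(t\ge1).$$
For $0\le r<M$, a *list system of order $r$* has at most $n$ tokens, divided into blocks $B_0,\dots,B_r$, and at most $n/\Delta_r$ lists. Each list is a sequence of distinct tokens, and an occurrence of a token in a list is an *entry*. We require:

- **(L1)** Each token occurs in at most $M$ lists.
- **(L2)** For $1\le t\le r$, we have $|B_t|\le Mn/\gamma_t$, and any $\gamma_t$ consecutive entries of a list include an entry from $B_t$.

The lists are fixed. The input is a random vector $\omega$ that assigns a label in $\mathbb Z_K$ to each token of $B_0$ and a bit to every other token. Entries from $B_0$ are called *sites* and are always *present*. Every other entry has a fixed label and a fixed bit, and is present when its token's bit equals that bit.

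The *rank* of a site $z$ is the number of present entries of its list up to and including $z$. The *query* of $z$ is the pair (index of its list, rank). There are two versions of its *target*:

- in the label version, the target is the label of $z$;
- in the sum version, it is the sum in $\mathbb Z_K$ of the labels of the present entries up to and including $z$.

Schemes are defined as in Section 4, with the cache of $B_t$ depending on the coordinates of $\omega$ in $B_0,\dots,B_t$. Let $\pi_z$ be the probability that a scheme outputs the target of $z$ when given the query of $z$. The *value* of the scheme is
$$\operatorname{val}=\frac1n\sum_{\text{sites }z}\Big(\pi_z-\frac1K\Big).$$
There are at most $Mn$ entries, so $\operatorname{val}\le M$.

### A.3 Resampling the Last Block

Let $r\ge1$, and write $\omega=(\omega^-,\sigma)$, where $\sigma$ holds the bits of $B_r$. Given $\omega^-$, draw independent copies $\sigma^1,\sigma^2,\dots$ from the conditional law of $\sigma$. Let $\chi_z$ be the probability that site $z$ has the same rank under $(\omega^-,\sigma^1)$ and $(\omega^-,\sigma^2)$.

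**Lemma 3 (Ranks rarely coincide).** If $D(\omega)\le n/\Delta_r$, then $\sum_z\chi_z\le5M^2n/\Delta_{r-1}^3$.

*Proof.* Put $\Delta=\Delta_{r-1}$, $\gamma=\Delta^5$ and $s=\Delta^{12}$. In each list, group the $B_r$-entries into consecutive *cells* of $s$ entries, leaving fewer than $s$ at the end. The number $f$ of cells satisfies
$$f\le M|B_r|/s\le M^2n/(\gamma s).$$
Attach each site to the last $B_r$-entry before it, if there is one. By (L2), fewer than $\gamma$ sites are attached to any entry. At most $s\gamma$ sites per list are not attached to an entry of a cell.

Fix a cell. Count the present $B_r$-entries from the start of the list through the $i$-th entry of the cell, and let $Y_i$ be the count under $\sigma^1$ minus the count under $\sigma^2$. A site attached to that entry has equal ranks exactly when $Y_i=0$. Moreover,
$$\#\{i:Y_i=0\}\le\Phi:=\sqrt{\#\{(i,i'):Y_i=Y_{i'}\}}\le s .$$
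The quantity $\Phi$ depends only on the $2s$ bits that the two copies assign to the cell.

Suppose first that those bits are uniform. Then $\mathbb P(Y_i=Y_{i+l})=\binom{2l}{l}4^{-l}\le l^{-1/2}$. Hence $\mathbb E\Phi^2\le5s^{3/2}$ and $\mathbb E\Phi\le3s^{3/4}$. If instead they have deficiency $D_{\mathrm{cell}}$, Lemma 6(i) gives
$$\mathbb E\Phi\le3s^{3/4}+s\sqrt{D_{\mathrm{cell}}}.$$

Since $\mathrm H(\sigma^1,\sigma^2)\ge2\mathrm H(\sigma\mid\omega^-)\ge2|B_r|-2D(\omega)$, the pair of copies has deficiency at most $2D(\omega)$. By (L1) and Lemma 6(ii), $\sum D_{\mathrm{cell}}\le2Mn/\Delta^{25}$. Cauchy–Schwarz now yields
$$
\begin{aligned}
\sum_z\chi_z&\le3\gamma fs^{3/4}+\gamma s\sqrt{2fMn/\Delta^{25}}+s\gamma n/\Delta^{25}\\
&\le n\big(3M^2\Delta^{-3}+\sqrt{2M^3}\,\Delta^{-4}+\Delta^{-8}\big)\le5M^2n\Delta^{-3}.\qquad∎
\end{aligned}
$$

### A.4 Round Elimination

**Lemma 4 (List lower bound).** Consider a list system of order $r$ with $D(\omega)\le n/\Delta_r$. In either version, every $(r,M)$-scheme has $\operatorname{val}\le(r+1)/M^2\le1/M$.

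*Proof.* We use induction on $r$.

*Base case.* If $r=0$, the query of each site is fixed, and so is the output. Let $D_z$ be the deficiency of the target of $z$. Lemma 6(i) gives $\pi_z-1/K\le\sqrt{D_z}$. In both versions, the vector of targets of a list is a bijective image of its vector of labels. Applying Lemma 6(ii) within each list and then across lists gives $\sum_zD_z\le MD(\omega)$. Therefore
$$\operatorname{val}\le n^{-1}\sqrt{Mn\cdot Mn/\Delta_0}\le M^{-2}.$$

*The published string.* Let $r\ge1$, and put $\Delta=\Delta_{r-1}$, $b=\Delta^2$ and $g=\Delta^3$. There are at most $Mn$ possible queries. Place each in a set $\mathcal Q$ with probability $1/b$, independently of everything else. Let $\Gamma$ consist of $\mathcal Q$ and the following data:

1. the copies $\sigma^1,\dots,\sigma^g$, and the cache of $B_r$ under each $(\omega^-,\sigma^a)$;
2. for each $B_r$-entry, the number of present entries from other blocks that precede it in its list;
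3. the first-round replies of $B_0,\dots,B_{r-1}$ to each query in $\mathcal Q$.

By causality, the replies in item 3 are the same under every copy.

The length of these data is determined by $\mathcal Q$. Its expectation is at most
$$\big(g(M+1)+M^2\big)|B_r|+rM\cdot Mn/b\le(3M^2+M^3)n/\Delta^2 .$$
By Lemma 6(iii) and $D(\omega^-)\le D(\omega)$, the law of $\omega^-$ given $\Gamma$ has expected deficiency at most $2M^3n/\Delta^2$. By Markov's inequality, this deficiency exceeds $n/\Delta$ with probability at most $2M^3/\Delta$.

*A scheme with one round fewer.* Deleting $B_r$ and its entries leaves a list system of order $r-1$. For each value of $\Gamma$ we define a scheme for it, with unchanged caches.

Suppose the reader receives the query $(j,\rho)$ of a site $z$. A $B_r$-entry of the original list $j$ precedes $z$ exactly when its number in item 2 is less than $\rho$. The reader can thus compute the original rank $\rho^a$ of $z$ under each copy $a$. It chooses the first $a$ with $(j,\rho^a)\in\mathcal Q$, and outputs $0$ if there is none.

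It then runs the original scheme on input $(\omega^-,\sigma^a)$ and query $(j,\rho^a)$. Item 1 supplies all replies of $B_r$, and item 3 supplies the other first-round replies. Only $r-1$ rounds remain. In the sum version, the reader finally subtracts the labels of the present $B_r$-entries before $z$. Its answer is correct whenever the simulated answer is correct.

Let $\operatorname{val}_\Gamma$ be the value of this scheme under the law of $\omega^-$ given $\Gamma$. The induction hypothesis and the bound $\operatorname{val}_\Gamma\le M$ give
$$\mathbb E\operatorname{val}_\Gamma\le r/M^2+2M^4/\Delta.\tag{2}$$

*Comparing values.* Condition on $\omega^-$ and the copies. If $\rho^a$ differs from $\rho^1,\dots,\rho^{a-1}$, then copy $a$ is chosen with probability at least $b^{-1}(1-b^{-1})^{a-1}$ over $\mathcal Q$. Each $(\omega^-,\sigma^a)$ has the law of $\omega$. The new scheme is therefore correct at $z$ with probability at least
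$$\sum_{a=1}^g\frac1b\Big(1-\frac1b\Big)^{a-1}\big(\pi_z-(a-1)\chi_z\big)\ge\pi_z-e^{-g/b}-b\chi_z .$$
Summing over sites and using Lemma 3, (2) and $\Delta\ge M^8$, we obtain
$$\operatorname{val}\le\frac r{M^2}+\frac{2M^4}\Delta+Me^{-\Delta}+\frac{5M^2}\Delta\le\frac{r+1}{M^2}.\qquad∎$$

### A.5 From Uniform Prompts to Lists

Work under the hypotheses of Lemma 2. All implied constants are absolute, and $\mu$ is sufficiently large. Use the notation of Section A.2 with $n=N$, and set
$$M=\mu^3,\quad r=R-1,\quad\Delta=\Delta_r,\quad W=2\mu\Delta^2,\quad g=\Delta^2/\mu,\quad J=\lceil N/W\rceil .$$
Then $k\ge\Delta^{25}$, $N\le2^\mu$ and $J\le2N/W\le N/\Delta^2$.

**Blocks.** Divide the context, in order, into $B_0,B_1,\dots,B_r,B_*$. Take $|B_t|=\lfloor MN/\gamma_t\rfloor$ for $1\le t\le r$, and $|B_*|=n_*=\lceil N\Delta^4/k\rceil$. Then
$$2\Delta^4\le n_*\le2N/\Delta^{21},\qquad|B_0|\ge(1-1/M)N.$$
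Put $N'=N-n_*\ge N/2$.

**Sampling.** All draws below are uniform and independent.

- Give each token of $B_0$ one candidate point and a label.
- Give each token of $B_1,\dots,B_r$ two candidate points, a label and a bit that selects one candidate.
- Draw $J$ query points $\mathbf q_1,\dots,\mathbf q_J$, $g$ copies of the contents of $B_*$, and an element $\zeta\in\mathbb Z_K$.

Let $\omega$ consist of the labels of $B_0$ and the selection bits, and let $\Pi$ be everything else. The $N'$ selected points, including those of $B_0$, are called *real*. *Instance $(j,a)$* consists of the labeled real points, copy $a$ of $B_*$ and query $\mathbf q_j$. Each such instance satisfies Assumption 1.

**Lists.** Fix $j$, and order the real points as $\mathbf y_1,\dots,\mathbf y_{N'}$ by distance from $\mathbf q_j$. Put $\rho_0=k-\Delta^4-W/2$. The *shell* $\Sigma_j$ is the set of points farther from $\mathbf q_j$ than $\mathbf y_{\rho_0}$ and no farther than $\mathbf y_{\rho_0+W}$. Its expected normalized volume is $W/(N'+1)$.

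List $j$ consists of all candidates in $\Sigma_j$, in order of distance. An entry is present when it is the selected candidate of its token. Discard a list if it repeats a token or violates (L2). Discard all lists if some token occurs in more than $M$ of them. The remaining lists form a list system of order $r$.

**Lemma 5 (Most instances are usable).** For each $(j,a)$, with probability $1-O(1/\mu)$ all of the following hold:

1. list $j$ is not discarded;
2. copy $a$ has no point in $\Sigma_j$;
3. the $k$-th neighbor in instance $(j,a)$ is a point of $B_0$ in $\Sigma_j$;
4. that point is not the $k$-th neighbor in any instance $(j,a')$ with $a'\ne a$.

*Proof.* (1) The shell contains $W$ real points, and the unselected candidates are independent of the real points and the query. A token is therefore repeated with probability at most $W^2/N'\le1/M$.

The at most $2N$ candidates appear in uniformly random order of distance, and at least $MN/\gamma_t$ of them belong to $B_t$. A given run of $\gamma_t$ consecutive candidates misses $B_t$ with probability at most $e^{-M/2}$. Hence (L2) fails with probability at most $2NMe^{-M/2}\le1/M$.

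Now fix a candidate $\mathbf y$, selected or not. It lies in $\Sigma_j$ only if the number of other real points nearer to $\mathbf q_j$ is in $[\rho_0,\rho_0+W)$. There are at least $N'-1$ other real points, and the queries are independent. By Lemma 7 with $l=\lceil M/2\rceil\le W$, the probability that $\mathbf y$ lies in at least $l$ shells is at most
$$\binom Jl\Big(\frac{2W}{N'}\Big)^l\le\frac{8^l}{l!}.$$
Each token has at most two candidates, so (L1) fails with probability at most $2N8^l/l!\le1/M$.

(2) The failure probability is at most $n_*W/N'\le1/M$.

(3) The $k$-th neighbor is a uniformly random token, so it lies in $B_0$ with probability at least $1-1/M$. Let $X$ count the points of $B_*$ among the $k$ nearest. It is hypergeometric, with mean in $[\Delta^4,\Delta^4+1]$ and variance at most its mean. By Chebyshev's inequality, $|X-\Delta^4|<W/2$ with probability $1-O(\mu^{-2})$. On these events the $k$-th neighbor is $\mathbf y_{k-X}\in\Sigma_j$.

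(4) Condition on the real points, the query and copy $a$, and suppose the $k$-th neighbor is $\mathbf y_i\in\Sigma_j$. It is also the $k$-th neighbor under copy $a'$ only if exactly $l=k-i$ points of that copy are nearer. Here $\Delta^4/2\le l\le3n_*/4$. By Stirling's formula, any binomial variable with $n_*$ trials equals $l$ with probability at most
$$\sqrt{\frac{n_*}{2\pi l(n_*-l)}}\le\frac2{\Delta^2}.$$
A union bound over $a'$ gives $2g/\Delta^2=2/\mu$. ∎

*Proof of Lemma 2.* Suppose an $(R,M)$-scheme succeeds with probability $1/K+\alpha$. Let $\Gamma$ record the caches of the $g$ copies of $B_*$ and, for each $j$:

- which candidates are $\mathbf y_{\rho_0}$ and $\mathbf y_{\rho_0+W}$;
- the sum in $\mathbb Z_K$ of the labels of $\mathbf y_1,\dots,\mathbf y_{\rho_0}$;
- the first-round replies of $B_0,\dots,B_r$ to $\mathbf q_j$.

Its length is at most $gn_*M+2M^2J\le3M^2N/\Delta^2$. The pair $(\Pi,\Gamma)$ determines the shells and the list system. Since $\omega$ is uniform given $\Pi$, Lemma 6(iii) and Markov's inequality show that its deficiency given $(\Pi,\Gamma)$ exceeds $N/\Delta$ with probability at most $3M^2/\Delta$.

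For each $(\Pi,\Gamma)$ we define an $(r,M)$-scheme for the list system. On query $(j,\rho)$, the reader looks for the first copy $a$ with no point in $\Sigma_j$ and exactly $k-\rho_0-\rho$ points nearer to $\mathbf q_j$ than $\mathbf y_{\rho_0}$. If there is none, it outputs $\zeta$.

Otherwise the queried site $\mathbf y_{\rho_0+\rho}$ is the $k$-th neighbor in instance $(j,a)$, and the reader simulates the original scheme on that instance. The first round and all replies of $B_*$ are available from $(\Pi,\Gamma)$, so this takes $r$ rounds. In the sum version, the reader subtracts the recorded label sum and the labels of the nearer points of copy $a$. Lemma 4 gives
$$\mathbb E\operatorname{val}\le1/M+3M^3/\Delta\le2/M.\tag{3}$$

Sites answered by $\zeta$ contribute zero to $\mathbb E\operatorname{val}$. Each instance $(j,a)$ is simulated for at most one site, and it is simulated whenever the four events of Lemma 5 hold. Therefore
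$$N\,\mathbb E\operatorname{val}=\mathbb E\sum_{(j,a)\text{ simulated}}\Big(\mathbf 1\{\text{correct on }(j,a)\}-\frac1K\Big)\ge Jg\big(\alpha-O(1/\mu)\big).$$
Since $Jg/N\ge1/(2\mu^2)$ and $M=\mu^3$, comparison with (3) gives $\alpha=O(1/\mu)$. ∎

*Proof of Theorem 1.* Apply Lemmas 1 and 2 with $R=2T$ and $\mu=\lceil C_2Tw/\varepsilon\rceil$, for a large absolute constant $C_2$. Assumption 2 gives $\mu\ge\log_2(NK)$ and $w/\varepsilon\ge2$. Hence $\mu^{25^{2T+1}}\le(w/\varepsilon)^{C^T}$ for a large absolute constant $C$. This proves the claim for $c_{(k)}$. The vote $\mathbf v_k$ determines the class counts and thus $\sum_{i\le k}c_{(i)}$, which proves the other claim. ∎

## Appendix B Classification Under Distribution Shift

*Proof of Theorem 3.* Put $R=2T$, $M=\lceil C_2KTw/\varepsilon\rceil$ and $n=\Delta_R$, with $C_2$ a large absolute constant. For large $C$, the hypothesis gives $k\ge30Kn$. In particular, $M\ge\log_2(n+1)$ by Assumption 2.

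**The list.** Take a single list with entries $1,\dots,n$. For $1\le t\le R$, put entry $i$ in $B_t$ when $i\equiv t\pmod{\gamma_t}$. These classes are disjoint, because $\gamma_1$ divides every $\gamma_t$ and $R<\gamma_1$. Give their entries label $0$ and bit $1$. The remaining entries, at least $n/2$ in number, form $B_0$.

This is a list system of order $R$. Draw $\omega$ uniformly and choose a uniform site. By Lemma 4, an $(R,M)$-scheme given the site's rank $\rho$ finds its label with probability at most $1/K+2/M$.

**The prompt.** Put $\Lambda=2n+1$. We place examples at integers, and map the integer $y$ to the angle $y/(4\Lambda k)$ on a great circle.

The prompt starts with $N-2Kn\ge k$ fixed examples. The $i$-th lies at $-2\Lambda\min(i,k)$ and has label $i\bmod K$. The entries follow in the block order $B_0,\dots,B_R$. Each is represented by $2K$ examples, two of each class.

- If entry $i$ is present, the two examples bearing its label lie at $2\Lambda k+2i-1$. Its other examples lie at $2\Lambda k+2i$.
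- If entry $i$ is absent, all its examples lie at $-2\Lambda k$.

The query lies at $\Lambda a$, where $a=2K(\rho-1)+2<k$. This defines $P^{\mathrm{test}}$.

**The vote.** Fixed example $i$ is at distance $\Lambda a+2\Lambda\min(i,k)$ from the query. An example at $2\Lambda k+y$, with $1\le y\le2n$, is at distance $\Lambda a+2\Lambda(k-a)+y$. All these distances correspond to angles below $1$, so their order is preserved on the sphere. The $k$ nearest examples are therefore:

- the first $k-a$ fixed examples, whose class counts differ by at most one;
- the examples of the first $\rho-1$ present entries, whose class counts are equal;
- two examples bearing the label of the chosen site.

That label is thus the unique winner. The next example is one unit farther away, at an angle in $[1/4,1]$ from the query. Its squared Euclidean distance is larger by at least $2\sin(1/4)/(4\Lambda k)\ge k^{-2}$.

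Finally, merge the fixed examples into the first block. Each entry occupies $2K$ positions and $M\ge2KC_0Lw$, so Lemma 1 turns the transformer into an $(R,M)$-scheme for the list system. Its accuracy is at most $1/K+2/M\le1/K+\varepsilon$. ∎

## Appendix C Constructions

**Counting with attention.** We use a reference token to convert averages into counts, as in Weiss et al. (2021). Suppose each example holds a nonnegative $B$-bit integer $a_j$ and the attending position holds an integer $a$. The score
$$-(p+1)(a-a_j)^2=\big\langle(a^2,a,1),\,-(p+1)(1,-2a_j,a_j^2)\big\rangle$$
is available with $p=O(B+\log(NK))$. Give position $N+1$ the zero key. Give appended tokens the integer $-1$, which is never requested.

In (1), matching examples and position $N+1$ then have weight $1$, and all other weights round to $0$. Use the values $(\mathbf e_{c_j},0)$ for examples and $(\mathbf 0,1)$ for position $N+1$. The head's output determines the number of matching examples in each class.

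An interval of $B$-bit integers is a disjoint union of at most two dyadic intervals of each length. Matching on $\lfloor a_j/2^l\rfloor$ for each $l$ therefore gives the class counts of any interval with $O(B)$ heads. On the circle, this counts the examples in a cap around the query, using discretized angles. With general scores, one head counts a cap in any dimension, by scoring $0$ inside it and $-(p+1)$ outside.

*Proof of Theorem 2.* Let $\tau_i$ be $N$ times the normalized volume of the cap centered at the query with $\mathbf x_i$ on its boundary. The $\tau_i$ are i.i.d. uniform on $[0,N]$. Put $\nu(a)=\#\{i:\tau_i\le a\}$ and $G=\lceil8/\varepsilon\rceil$. Let $\lambda$ be a large constant multiple of $\log(N/\varepsilon)$.

With probability at least $1-\varepsilon$, the following three events hold.

1. For all integers $0\le a\le a'\le N$,
$$|\nu(a')-\nu(a)-(a'-a)|\le\sqrt{\lambda\max(a'-a,\lambda)}.$$
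This follows from Bernstein's inequality and a union bound.
2. Both spacings adjacent to $\tau_{(k)}$ exceed $1/G$. Each fails to do so with probability at most $1/G$.
3. No $\tau_i$ is within $\varepsilon/(8NG)$ of a multiple of $1/G$.

Cap volume is $O(\sqrt d)$-Lipschitz in the angular radius. By event 3, inputs stored with $O(\log(Nd/\varepsilon))$ bits per coordinate give exact counts at all multiples of $1/G$.

The context keeps its initial states. The query and the appended tokens carry out $T$ sequential steps, one per layer and position.

Suppose $k\ge2\lambda$. Set $a_0=0$ and $a_{t+1}=a_t+k-\nu(a_t)$, so that $a_1=k$. If $0\le a_t\le2k$, event 1 gives $|a_{t+1}-k|\le k$. The iterates thus stay in $[0,N]$. The errors $e_t=k-\nu(a_t)$ satisfy
$$|e_{t+1}|\le\sqrt{\lambda\max(|e_t|,\lambda)},\qquad\text{so}\qquad|e_t|\le\lambda k^{2^{-t}}.$$
Steps $t=1,\dots,T-1$ compute $\nu(a_t)$, and hence $a_T$. If $k<2\lambda$, take $a_T=0$ instead. In both cases,
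$$|k-\nu(a_T)|\le\beta:=2\lambda k^{2^{-T}}.$$

By event 1, a subinterval of $[0,N]$ with integer endpoints and length $\lceil3\beta\rceil$ contains more than $\beta$ points. Hence $|\tau_{(k)}-a_T|\le\lceil3\beta\rceil$.

The last step obtains, in parallel, the class counts at all $O(\beta G)$ multiples of $1/G$ in this range. By event 2, one of these caps contains exactly $k$ examples and another contains exactly $k-1$. They determine $\mathbf v_k$ and $c_{(k)}$. The construction has $m=O(d+K)$, logarithmic precision and $O(\beta G\log(N/\varepsilon))$ heads. ∎

*Proof of Corollary 1.* Theorem 1 with $\varepsilon=1/7$ forces $C^T>\log k/\log(7w)$, so $T=\Omega(\log\log k)$. For the converse, apply Theorem 2 with $\varepsilon=1/3$ and $T=\lceil\log_2\log_2k\rceil$. ∎

*Proof of Theorem 4.* In layer 1, every example attends only to position $N+1$ and copies the query. Example $i$ computes a nonnegative approximation $\tilde d_i$ of its squared distance, with error at most $\delta/4$. It stores $a_i=N\lfloor4\tilde d_i/\delta\rfloor+i$. These integers are distinct, and they correctly order any two examples whose squared distances differ by at least $\delta$.

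In layer 2, example $i$ obtains its rank by counting the $a_j$ in $[0,a_i]$. In layer 3, the query obtains the class counts of the examples of rank at most $k$, and of rank at most $k-1$. These give the claimed outputs.

Under Assumption 1, with probability at least $1-\varepsilon$, both spacings adjacent to $\tau_{(k)}$ exceed $\varepsilon/2$. The corresponding angles then differ by $\Omega(\varepsilon/(N\sqrt d))$. The last claim follows from $|\cos\theta-\cos\theta'|=\Omega(|\theta-\theta'|^2)$ on $[0,\pi]$. ∎

## Appendix D Auxiliary Entropy and Sphere-Geometry Results

**Lemma 6 (Deficiency).** Let $X$ be a random variable on a finite set.

(i) The total variation distance between the law of $X$ and the uniform law is at most $\sqrt{D(X)}$.

(ii) If $X=(X_i)_i$ takes values in $\prod_i\Omega_i$ and each index lies in at most $M$ of the sets $I_1,I_2,\dots$, then $\sum_jD(X_{I_j})\le MD(X)$.

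(iii) Let $\Gamma=(U,V)$, where $U$ is independent of $X$ and $V$ is a bit string whose length $\ell(U)$ is determined by $U$. The expected deficiency of $X$ given $\Gamma$ is at most $D(X)+\mathbb E\,\ell(U)$.

*Proof.* Part (i) follows from Pinsker's inequality.

Part (ii) is a form of Shearer's inequality (Chung et al., 1986). Put $d_i=\log_2|\Omega_i|-\mathrm H(X_i\mid X_{<i})\ge0$. The chain rule gives $D(X)=\sum_id_i$. Since conditioning cannot increase entropy, it also gives $D(X_I)\le\sum_{i\in I}d_i$.

For (iii), the expected deficiency is $D(X)+\mathrm I(X;\Gamma)$, and $\mathrm I(X;\Gamma)=\mathrm I(X;V\mid U)\le\mathbb E\,\ell(U)$. ∎

The last lemma shows, independently of the dimension, that a point is unlikely to have a prescribed rank for a large share of queries.

**Lemma 7 (Ranks seen from a random query).** Fix $\mathbf y\in\mathcal S^{d-1}$ and draw $n$ independent uniform points. Let $\rho_0,W\ge1$ be integers with $\rho_0+W\le n$. Given the points, let $\psi$ be the probability, over a uniform query $\mathbf q$, that the number of points nearer to $\mathbf q$ than $\mathbf y$ lies in $[\rho_0,\rho_0+W)$. Then for every integer $l\ge1$,
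$$\mathbb E\,\psi^l\le\Big(\frac{W+l}{n+1}\Big)^l.$$

*Proof.* Write $\mathbf q=\mathbf y\cos\theta+\mathbf t\sin\theta$, where $\mathbf t\perp\mathbf y$ is a unit vector and $\theta\in[0,\pi]$. The variables $\mathbf t$ and $\theta$ are independent. Let $F(\theta)$ be the normalized volume of a cap of angular radius $\theta$. Since $F$ is also the distribution function of $\theta$, the variable $F(\theta)$ is uniform on $[0,1]$.

Fix $\mathbf t$. The points nearer to $\mathbf q$ than $\mathbf y$ are those in the open cap with center $\mathbf q$ and radius $\theta$. By the triangle inequality, these caps are nested as $\theta$ grows. The volumes $U_1,\dots,U_n$ at which the points enter the cap are therefore i.i.d. uniform on $[0,1]$.

Given $\mathbf t$ and the points, the event in question has probability $U_{(\rho_0+W)}-U_{(\rho_0)}$. For each $\mathbf t$, this difference has the law $\mathrm{Beta}(W,n+1-W)$, and $\psi$ is its average over $\mathbf t$. Jensen's inequality gives
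$$\mathbb E\,\psi^l\le\prod_{i=0}^{l-1}\frac{W+i}{n+1+i}\le\Big(\frac{W+l}{n+1}\Big)^l.\qquad∎$$
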